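# Tight Limits on Model-Free Hierarchical LQR of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical design of Jing, Bai, George and Chakrabortty, each cluster of agents learns its own linear quadratic regulator (LQR). A coordination step then accounts for the cost that couples the clusters. We ask how much any other coordination step could achieve. Performance is the ratio to the centralized optimum, in the worst case over plants and initial states, when the state penalty is at most $\rho$ times its decoupled part.

For general linear agents, and static gains computed from the clusters' Riccati solutions and input matrices, the best possible ratio is exactly $(1+\rho)^2/(4\rho)$. It is attained by omitting coordination.

Coordination does help for scalar single integrators with unknown positive input gains, singleton clusters and unit local weights. In the worst case over cost graphs, the original controller has ratio $\Theta(\rho)$ and the best diagonal gain has ratio $\Theta(\rho^{1/2})$. Among all rules that, like the original one, use only the learned local gains, the optimum is $\Theta(\rho^{3/10})$. An explicit hierarchical controller achieves this bound on every graph.

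## I. Introduction

Learning the LQR of a large multi-agent system (MAS) is expensive, even when the agents are coupled only through their cost. Jing, Bai, George and Chakrabortty [1] reduce this expense by partitioning the cost graph. Each cluster solves its own Riccati equation by reinforcement learning, and one least squares problem supplies a global correction. They prove stability and bound the expected optimality gap. Their bound involves the unknown plant, and [1, Remark 5] cautions that the proposed indices predict performance only for similar agents. This leaves open what can be guaranteed for dissimilar agents, and whether a different correction would guarantee more.

This paper answers these questions for two classes of agents. Let $\rho$ bound the full state penalty relative to its decoupled part.

(i) For general agents, no static gain computed from the learned matrices has a better worst-case ratio than the uncorrected local controller.

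(ii) For scalar single integrators with singleton clusters and unit local weights, the best worst-case ratio obtainable from the learned local gains is of order $\rho^{3/10}$. Equivalently, this is the price of designing one gain for all positive input gains of the agents.

**Table I. Worst-case ratio to the centralized optimal cost.**

| Agents and available data | Controller of [1] | Best without communication between clusters | Best static gain |
|---|---|---|---|
| General; $\mathcal P_j$ and $\mathcal B_j$ | unbounded | $\frac{(1+\rho)^2}{4\rho}$ | $\frac{(1+\rho)^2}{4\rho}$ |
| Integrators as in (ii); $\mathcal P_j\mathcal B_j$ | $\Theta(\rho)$ | $\Theta(\rho^{1/2})$ | $\Theta(\rho^{3/10})$ |

The closest earlier lower bounds concern design with limited model information. Langbort and Delvenne [2] introduced the competitive ratio in that setting, and Farokhi, Langbort and Johansson [3] determined it for a class of fully actuated discrete-time plants. We use their criterion. In those papers the dynamics are coupled, the cost is separable, and each designer knows part of the model. Here the cost is coupled, and the designer knows only the solutions of local control problems.

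For identical agents, an exact decomposition is available [4]. Controllers of limited range are near-optimal when the model is known and uniformly regular [5]–[7], but these results do not bound the loss from missing model information. Stability under unknown positive diagonal gains is the subject of D-stability; see [8] for recent work. Result (ii) quantifies the performance lost under that uncertainty. To our knowledge, neither minimax value was previously known.

Section II defines the problem. Section III treats general agents, and Section IV treats single integrators. Section V concludes, and the appendix contains the proofs.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\|x\|_X^2=x^*Xx$ for $X\succeq0$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and $\mathrm i=\sqrt{-1}$. The Laplace transform of a signal $x$ is $\hat x$. The entries of a diagonal matrix $M$ are $M_j$. We write $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$. Asymptotic notation refers to $\rho\to\infty$ and hides only absolute constants.

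## II. Problem Formulation

There are $N$ agents $\dot x_i=A_ix_i+B_iu_i$, written jointly as $\dot x=\mathcal Ax+\mathcal Bu$. The cost is

$$J=\int_0^\infty\big(x^\top Qx+u^\top Ru\big)\,dt,\qquad Q=\bar Q+G\otimes\tilde Q .$$

Here $\bar Q\succeq0$ and $R\succ0$ are block diagonal, $\tilde Q\succeq0$, and $G$ is a weighted graph Laplacian. As in [1, Remark 1], agents may have different orders. The state penalty is then applied to outputs $y_i=C_ix_i$ of a common dimension.

A partition into clusters gives $Q=\hat Q+G_2\otimes\tilde Q$, where $G_2$ is the Laplacian of the edges between clusters. We assume, as in [1], that $(\mathcal A,\mathcal B)$ is controllable and $(\hat Q^{1/2},\mathcal A)$ is observable. The strength of the coupling is measured by a number $\rho>1$ such that

$$\hat Q\preceq Q\preceq\rho\hat Q. \tag{1}$$

This number can be computed without knowing the dynamics.

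The learning step of [1, Algorithm 1] returns the input matrix $\mathcal B_j$ and the Riccati solution $\mathcal P_j$ of each cluster, for the weights $(\hat Q,R)$. With $\mathcal P=\operatorname{diag}\{\mathcal P_j\}$, the controller of [1] is $u=-K_hx$, where

$$K_h=(R^{-1}+\tilde R)\mathcal B^\top\mathcal P,\qquad \tilde R=(\mathcal P\mathcal B)^+(G_2\otimes\tilde Q)\big((\mathcal P\mathcal B)^+\big)^\top . \tag{2}$$

A *coordination rule* is any map from the cost, the partition, $\rho$ and the pairs $(\mathcal P_j,\mathcal B_j)$ to a real static gain $K$. No sparsity is required. A rule is *gain-based* if it uses the learned matrices only through the products $\mathcal P_j\mathcal B_j$, that is, through the local gains. Rule (2) is gain-based. These products are also what the coordinators exchange in [1, Remark 3].

Let $J_K(x_0)$ be the cost of $u=-Kx$ from $x(0)=x_0$, and let $J^*(x_0)$ be the optimal cost. The *ratio* of $K$ on a plant is

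$$\sup_{x_0\ne0}\frac{J_K(x_0)}{J^*(x_0)}.$$

It is infinite if $K$ is not stabilizing.

## III. Limits of Hierarchical Control for General Agents

The first theorem gives the exact worst-case performance of the best coordination rule.

**Theorem 1.** Let $\rho>1$.

(i) Under (1), the local gain $R^{-1}\mathcal B^\top\mathcal P$ has ratio at most $(1+\rho)^2/(4\rho)$.

(ii) Let $\Gamma<(1+\rho)^2/(4\rho)$. There are a two-agent cost satisfying (1), with singleton clusters, and a family of plants sharing the same pairs $(\mathcal P_j,\mathcal B_j)$, such that every static gain has ratio greater than $\Gamma$ on some plant of the family. The agents have orders two and four. ∎

Part (i) is an application of the classical Wielandt–Kantorovich inequality [9]. In part (ii), one agent rotates at a frequency that its Riccati solution does not reveal. The other agent could track any one frequency, but a right half-plane zero prevents it from gaining on average over all frequencies.

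Rule (2) has no bound in terms of $\rho$ alone.

**Example 1.** Take two agents $\dot x_i=-x_i+bu_i$ in singleton clusters. Let $R=I$ and $Q=I+G$, where $G$ has eigenvalues $0$ and $\rho-1$. The local gain is $g=(\sqrt{1+b^2}-1)/b$, and $K_h=gI+G/g$. From $x_0=(1,-1)^\top$ the cost is

$$\frac{\rho+k^2}{1+bk},\qquad k=g+\frac{\rho-1}{g}.$$

As $b\downarrow0$, we have $k\to\infty$ and $bk\to2(\rho-1)$, so this cost diverges. The input $u=0$ costs $\rho$.

## IV. Optimal Coordination of Single Integrators

By Theorem 1, coordination can improve the guarantee only on a restricted class of agents. We now take singleton clusters and

$$\dot x_i=b_iu_i,\quad b_i>0,\qquad Q=I+G,\quad R=I,\quad 0\preceq G\preceq(\rho-1)I . \tag{3}$$

The agents are fully actuated, so the least squares problem of [1] is solved with zero residual. We have $\mathcal P\mathcal B=I$ and $K_h=I+G$.

A gain-based rule must therefore use the same $K$ for all $b_1,\dots,b_N$. Let $\Gamma(K,G)$ be the supremum of the ratio of $K$ over all positive $b_1,\dots,b_N$.

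### A. Relationship Between Input Gains and Performance

Put $D=\operatorname{diag}\{1/b_i\}$, so that $D\dot x=u$. Choose a basis $\phi_1,\dots,\phi_N$ and numbers $\sigma_l>0$ with

$$\phi_l^\top D^2\phi_{l'}=\delta_{ll'},\qquad \phi_l^\top Q\phi_{l'}=\sigma_l^2\delta_{ll'} .$$

**Lemma 1.** For (3) and $x_0=\sum_lc_l\phi_l$,

$$x_0^\top Dx_0\le J^*(x_0)=\sum_l\sigma_lc_l^2\le\|x_0\|_Q\|Dx_0\| . \tag{4}$$

Every symmetric $K\succ0$ is stabilizing, and its trajectories satisfy

$$\int_0^\infty x^\top Kx\,dt\le\tfrac12J^*(x_0). \tag{5}$$

∎

The next lemma turns a performance guarantee into static inequalities. Its first part is a quantitative relative of the P-matrix property of Fiedler and Pták [10]. Write $E(z)=\|z\|_Q^2+\|Kz\|^2$.

**Lemma 2.** Let $K$ be any real matrix with $\Gamma=\Gamma(K,G)<\infty$.

(i) For every diagonal $M\succeq0$, the matrix $K+M$ is invertible. If $Kz=M(y-z)$, then

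$$E(z)\le\tfrac\Gamma2\|y\|_Q\|My\| . \tag{6}$$

(ii) For all $y,m\in\mathbb R^N$ there is a vector $z$ such that $f=Kz$ satisfies

$$f_j=m_j\operatorname{sat}\big(\operatorname{sgn}(m_j)(y_j-z_j)\big)\quad\text{for all }j,$$

and

$$E(z)\le\tfrac\Gamma2\|y\|_Q\Big(\sum_jm_j^2y_j^2\Big)^{1/2}. \tag{7}$$

∎

These lemmas determine the performance of the two obvious designs.

**Theorem 2.** Consider (3).

(i) $\Gamma(K_h,G)\le(1+\rho)/2$ for every $G$. For $\rho\ge6$, some Laplacian $G$ has $\Gamma(K_h,G)\ge\rho/70$.

(ii) $\Gamma(\sqrt\rho\,I,G)\le\sqrt\rho$ for every $G$. For some Laplacian $G$, every diagonal $K$ has $\Gamma(K,G)\ge\sqrt\rho/2$. ∎

### B. An Improved Hierarchical Controller

For an integer $r$ with $1\le r\le\rho^{1/5}$, define

$$K_r=\nu I+\nu^5\big[I-(I-G/\rho)^r\big],\qquad \nu=(\rho/r)^{1/8}. \tag{8}$$

This gain has the hierarchical form in (2), with $\tilde R$ replaced by $K_r-I\succeq0$. It links only agents within $r$ hops in the cost graph.

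Its analysis rests on three resolvent estimates.

**Lemma 3.** Let $K=k_0I+H\preceq\beta I$, where $k_0>0$ and $H\succeq0$ is real with nonpositive off-diagonal entries. For a real diagonal $M$, put $T=K(K+\mathrm iM)^{-1}M$. Then, for every real $y$:

(a) $\|Ty\|^2\le\beta\|y\|_K^2$;

(b) $\|Ty\|^2\le(\beta/k_0)\|My\|^2$;

(c) $\|Ty\|\le\|My\|+5\sqrt\beta\,\|y\|_H$. ∎

Estimate (c) is where the sign pattern of a Laplacian enters. Its proof uses a discrete form of Kato's inequality [11]. We combine the three estimates by splitting the initial state according to frequency, as in real interpolation [12].

**Theorem 3.** In (3), let $G$ be any symmetric matrix with nonpositive off-diagonal entries, for instance a Laplacian. For every integer $1\le r\le\rho^{1/5}$,

$$\Gamma(K_r,G)\le511\,(\rho/r)^{3/8}.$$

In particular, $r=\lfloor\rho^{1/5}\rfloor$ gives $\Gamma(K_r,G)\le700\,\rho^{3/10}$. ∎

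**Remark 1.** For $r=1$, the gain is $K_1=\rho^{1/8}I+\rho^{-3/8}G$. Thus rescaling the two terms of $K_h=I+G$ already lowers the worst-case ratio from $\Theta(\rho)$ to $O(\rho^{3/8})$. It requires no further learning and no new links.

### C. A Matching Lower Bound

Let $n\ge\rho$ be a multiple of four, and put $\lambda=\rho^{2/5}$. Take two groups $\mathcal V_1,\mathcal V_2$ of $n$ agents each; every agent remains its own cluster. Join agents in different groups with weight $(\lambda-1)/(2n)$. Join agents in the same group with weight $(\rho-1)/n-(\lambda-1)/(2n)$.

Let $G_\rho$ be the Laplacian of this graph. The eigenvalues of $I+G_\rho$ are $1$, $\lambda$ and $\rho$.

**Theorem 4.** For (3) with $G=G_\rho$, every real matrix $K$ satisfies

$$\Gamma(K,G_\rho)\ge2^{-14}\rho^{3/10}.$$

Consequently, with the supremum taken over all $N$ and all Laplacians $G\preceq(\rho-1)I$,

$$\sup_G\inf_K\Gamma(K,G)=\Theta(\rho^{3/10}).$$

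∎

The following heuristic explains the exponent and the three steps of the proof.

1. A few slow agents may have to supply the input of their whole group. So the feedback per agent on a group's common motion must be $k\lesssim\Gamma^2/\sqrt\rho$.
2. Ignoring the coupling between the groups costs a factor $\lambda/k$. So each group must follow the other, unless $\Gamma^3\gtrsim\lambda\sqrt\rho$.
3. A group that follows is pulled away from its own slow members. This costs a factor $\sqrt{\rho/\lambda}$.

The two resulting bounds on $\Gamma$ coincide at $\lambda=\rho^{2/5}$. The proof assumes no symmetry or sign pattern of $K$.

**Remark 2.** For an integrator, $\mathcal B_j$ itself determines the model. Theorem 4 therefore limits gain-based rules, whereas Theorem 1 limits all coordination rules. Learning further local gains would not evade Theorem 4, because the LQR gain of an integrator is independent of $b_i$ for every choice of local weights.

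**Remark 3.** The upper bounds hold for every initial state, and hence also for the expected cost considered in [1]. The lower bounds use worst-case initial states and singleton clusters, and Theorem 4 places no bound on the spread of the $b_i$. Adaptive controllers are not covered. The constants in this section are not optimized.

## V. Conclusion

We determined how far the coordination step of model-free hierarchical LQR can be improved in the worst case. For general agents, no static rule improves on the guarantee of the local controller. For the integrators in (3), gain-based rules can lower the ratio from order $\rho$ to order $\rho^{3/10}$, and no further. We do not know whether the exponent $3/8$ is optimal for one-hop gains. The optimal exponent for isotropic random initial states is also open.

## VI. Appendix

Both $J_K$ and $J^*$ are real quadratic forms, so an inequality $J_K\le\Gamma J^*$ extends to complex initial states. If $R=I$, $K$ is stabilizing and $\operatorname{Re}s>0$, the Cauchy–Schwarz inequality gives

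$$2\operatorname{Re}(s)\big(\|\hat x(s)\|_Q^2+\|K\hat x(s)\|^2\big)\le J_K(x_0), \tag{9}$$

where $\hat x(s)=(sI-\mathcal A+\mathcal BK)^{-1}x_0$.

***Proof of Theorem 1:*** (i) On square-integrable pairs $(x,u)$, let $a$ and $\hat a$ be the bilinear forms of the costs with weights $(Q,R)$ and $(\hat Q,R)$. By (1), $a/\rho\le\hat a\le a$ as quadratic forms. Hence $a-\frac{2\rho}{1+\rho}\hat a$ lies between $-\vartheta a$ and $\vartheta a$, where $\vartheta=\frac{\rho-1}{\rho+1}$.

Let $\xi$ be the trajectory of the local controller, and let $\xi+e$ be the optimal trajectory from the same state. Since $\xi$ minimizes $\hat a$, we have $\hat a(\xi,e)=0$. Polarization gives $a(\xi,e)^2\le\vartheta^2a(\xi,\xi)a(e,e)$. Therefore

$$J^*=a(\xi+e,\xi+e)\ge(1-\vartheta^2)a(\xi,\xi)=\frac{4\rho}{(1+\rho)^2}\,a(\xi,\xi).$$

(ii) Put $w=(\rho-1)/2$, and use the running cost

$$\|y_1\|^2+\|y_2\|^2+w\|y_1-y_2\|^2+\|u\|^2,\qquad y_1,y_2\in\mathbb R^2 .$$

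It satisfies (1). Fix a small $\epsilon>0$. For $\omega\in\mathbb R$, agent 1 is

$$\dot x_1=(-\epsilon I+\omega\Omega)x_1+\epsilon^2u_1,\qquad y_1=x_1,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Agent 2 is a minimal realization $(A_2,B_2,C_2)$ of $g(s)I_2$, where

$$g(s)=\frac{s-1-\epsilon}{\epsilon(s+1)^2}.$$

We have $\mathcal P_1=pI$, where $p>0$ solves $\epsilon^4p^2+2\epsilon p=1$. Thus the learned matrices do not depend on $\omega$.

Suppose that $K$ has ratio at most $\Gamma$ for every $\omega$. As $\omega\to\infty$,

$$\omega^{-2}\det(sI-\mathcal A+\mathcal BK)\to\det(sI-A_2+B_2K_{22})$$

coefficientwise. By Hurwitz's theorem, the limit has no zero with $\operatorname{Re}s>0$.

Take a unit vector $v\in\mathbb C^2$ with $\Omega v=\mathrm iv$. For $\operatorname{Re}s>0$, define

$$\xi(s)=-(sI-A_2+B_2K_{22})^{-1}B_2K_{21}v,\qquad z(s)=(v,\xi(s)),\qquad (f_1,f_2)=Kz(s).$$

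Then $(sI-A_2)\xi=-B_2f_2$, so $C_2\xi=-gf_2$. The function $h=v^*C_2\xi$ is therefore strictly proper, analytic for $\operatorname{Re}s>0$, and zero at $1+\epsilon$.

Let $d\mu=d\omega/(\pi(1+\omega^2))$. The Poisson formula gives $\int h(\epsilon+\mathrm i\omega)\,d\mu=0$. Since $\|z\|_Q^2\ge1+w-2w\operatorname{Re}h$,

$$\int\|z(\epsilon+\mathrm i\omega)\|_Q^2\,d\mu\ge1+w . \tag{10}$$

Now fix $\omega$ and put $s=\epsilon+\mathrm i\omega$. For the plant with parameter $\omega$,

$$(sI-\mathcal A+\mathcal BK)z(s)=(2\epsilon v+\epsilon^2f_1,\,0)=:x_0 .$$

The zero input shows that $J^*((\eta,0))\le(1+w)\|\eta\|^2/(2\epsilon)$ for every $\eta$. In particular, $\psi_\epsilon(\omega):=2\epsilon J^*((v,0))\le1+w$.

Apply (9) and the inequality $J^*(x+x')\le(1+\epsilon)J^*(x)+(1+1/\epsilon)J^*(x')$. This gives

$$\|z\|_Q^2+\|f_1\|^2\le(1+\epsilon)\Gamma\Big(\psi_\epsilon(\omega)+\frac{\epsilon(1+w)}4\|f_1\|^2\Big).$$

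If $\epsilon$ is small enough in terms of $\Gamma$ and $w$, the last term is absorbed by the left side. Then (10) yields

$$1+w\le(1+\epsilon)\Gamma\int\psi_\epsilon\,d\mu . \tag{11}$$

To bound $\psi_\epsilon$, put $\zeta=-\epsilon+\mathrm i\omega$ and $\theta=w/(1+w)$. From the state $(v,0)$, apply $u_1=0$ and $u_2=\theta g(\zeta)^{-1}e^{\zeta t}v$. The outputs are

$$y_1=e^{\zeta t}v,\qquad y_2=\theta e^{\zeta t}v+(c_1+c_2t)e^{-t}v .$$

For fixed $\omega$ and $\epsilon\to0$, the numbers $c_1,c_2$ stay bounded and $g(\zeta)^{-1}\to0$. Hence

$$\limsup_{\epsilon\to0}\psi_\epsilon(\omega)\le1+\theta^2+w(1-\theta)^2=\frac{1+2w}{1+w}.$$

Since $\psi_\epsilon\le1+w$, the reverse Fatou lemma gives the same bound for $\limsup\int\psi_\epsilon\,d\mu$. But

$$\Gamma<\frac{(1+\rho)^2}{4\rho}=\frac{(1+w)^2}{1+2w}.$$

So (11), which does not involve $K$, fails for small $\epsilon$. For such an $\epsilon$, no gain has ratio at most $\Gamma$ on the whole family. ∎

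***Proof of Lemma 1:*** If $x(t)=\sum_lc_l(t)\phi_l$, the running cost is $\sum_l(\sigma_l^2c_l^2+\dot c_l^2)$. Its least integral is $\sum_l\sigma_lc_l(0)^2$. Cauchy–Schwarz gives the upper bound in (4). The lower bound follows by integrating $\|x\|^2+\|D\dot x\|^2\ge-2x^\top D\dot x$.

For symmetric $K\succ0$, we have $\frac d{dt}x^\top Dx=-2x^\top Kx$. This proves stability, and (5) follows from (4). ∎

***Proof of Lemma 2:*** (i) First let $M\succ0$. Use the plant with $D=M$ and the initial state $y$. Stability makes $K+M$ invertible, and $\hat x(1)=(K+M)^{-1}My=z$. Now (9) and (4) give (6).

Next let $M\succeq0$ and $M_\epsilon=M+\epsilon I$. Suppose $(K+M)z=0$, and put $y_\epsilon=\epsilon M_\epsilon^{-1}z$. Then

$$Kz=M_\epsilon(y_\epsilon-z),\qquad \|y_\epsilon\|\le\|z\|,\qquad M_\epsilon y_\epsilon=\epsilon z .$$

Letting $\epsilon\to0$ in (6) gives $z=0$. So $K+M$ is invertible, and (6) extends to $M$ by continuity.

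(ii) By (i), $K$ is invertible. With $z=K^{-1}f$, the right side of the equation for $f$ is a continuous self-map of the box $\prod_j[-|m_j|,|m_j|]$. Brouwer's theorem gives a fixed point. At this point $f_j=M_j(y_j-z_j)$ for some $M_j\in[0,|m_j|]$, so (6) implies (7). ∎

***Proof of Theorem 2:*** For $K=Q$ we have $Q+K^2\preceq(1+\rho)K$. For $K=\sqrt\rho\,I$ we have $Q+K^2\preceq2\sqrt\rho\,K$. Both upper bounds follow from (5).

For the lower bound in (i), take $N=\lceil\rho\rceil$ and $G=(\rho-1)(I-\mathbf 1\mathbf 1^\top/N)$. Put $z=\mathbf 1-e_1/2$ and $f=K_hz$. Then $f_1\le(3-\rho)/2\le-\rho/4$, and $1\le f_j\le3/2$ for $j\ge2$. We have $f=M(y-z)$ with

$$y=2(\mathbf 1-e_1),\qquad M=\operatorname{diag}\{-2f_1,f_2,\dots,f_N\}.$$

Moreover, $\|y\|_Q^2\le8\rho$ and $\|My\|^2\le9\rho$. So (6) gives $\rho^2/16\le3\sqrt2\,\Gamma\rho$, and $\Gamma\ge\rho/70$.

For the lower bound in (ii), join two agents by an edge of weight $(\rho-1)/2$. Stability requires $K_{11}>0$. Apply (6) with $z=e_1$, $y=(2,2)^\top$ and $M=\operatorname{diag}\{K_{11},0\}$. It gives

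$$\sqrt{2\rho}\,K_{11}\le\tfrac12(1+\rho)+K_{11}^2\le2\sqrt2\,\Gamma K_{11}.$$

Hence $\Gamma\ge\sqrt\rho/2$. ∎

***Proof of Lemma 3:*** Put $z=(K+\mathrm iM)^{-1}\mathrm iMy$. Then $\|Ty\|=\|Kz\|\le\sqrt\beta\|z\|_K$.

Since $Kz=\mathrm iM(y-z)$, we have $\operatorname{Re}\,(y-z)^*Kz=0$. Hence $\|z\|_K\le\|y\|_K$, which proves (a). Also

$$\|z\|_K^2=\operatorname{Re}(z^*\mathrm iMy)\le k_0^{-1/2}\|z\|_K\|My\|,$$

which proves (b).

For (c), use the identity

$$\mathrm iT=K-K(K+\mathrm iM)^{-1}K=\mathrm iM(K+\mathrm iM)^{-1}K.$$

It gives $Ty=Me'+Me''$, where

$$(K+\mathrm iM)e'=k_0y,\qquad (K+\mathrm iM)e''=Hy .$$

The second equation gives $\|e''\|_K^2=\operatorname{Re}(e''^*Hy)\le\|e''\|_K\|y\|_H$. Therefore

$$\|Me''\|\le\|Hy\|+\|Ke''\|\le2\sqrt\beta\|y\|_H . \tag{12}$$

To treat $e'$, define

$$p_j=|e'_j|,\quad \eta_j=|y_j|,\quad v_j=\max\{p_j-\eta_j,0\},\quad d_j=\sqrt{K_{jj}^2+M_j^2}-K_{jj}.$$

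The sign pattern of $H$ implies $\|\eta\|_H\le\|y\|_H$. Taking absolute values in row $j$ of the equation for $e'$, and using $K_{jl}\le0$ for $l\ne j$, gives $(Kp)_j+d_jp_j\le k_0\eta_j$. Equivalently,

$$(K(p-\eta))_j+d_jp_j\le-(H\eta)_j .$$

If $v_j>0$, the sign pattern gives $(Kv)_j\le(K(p-\eta))_j$. Also $v_j\le p_j$. Thus

$$0\le d_jv_j\le-(Kv+H\eta)_j\qquad\text{whenever }v_j>0 . \tag{13}$$

Multiplying by $v_j$ and summing gives $\|v\|_K^2+\sum_jd_jv_j^2\le\|v\|_K\|y\|_H$. It follows that

$$\|v\|_K\le\|y\|_H,\qquad \sum_jd_jv_j^2\le\tfrac14\|y\|_H^2 .$$

Squaring (13) and summing gives

$$\sum_jd_j^2v_j^2\le\|Kv+H\eta\|^2\le4\beta\|y\|_H^2.$$

Since $M_j^2=d_j^2+2K_{jj}d_j$ and $K_{jj}\le\beta$, we obtain $\|Mv\|^2\le\frac92\beta\|y\|_H^2$. Finally, $p\le\eta+v$ entrywise, so $\|Me'\|\le\|My\|+\|Mv\|$. Adding (12) proves (c). ∎

***Proof of Theorem 3:*** Write $K=K_r=\nu I+H$, and note that $\nu\ge1$. The matrix $I-G/\rho$ is entrywise nonnegative and has eigenvalues in $(0,1]$. Hence $H$ has nonpositive off-diagonal entries and $0\preceq H\preceq\nu^5I$. Bernoulli's inequality gives $H\preceq\nu^{-3}G$, so $K\preceq\nu Q$.

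*Control cost.* Let $T_\omega=K(K+\mathrm i\omega D)^{-1}\omega D$. By Parseval's identity,

$$U:=\int_0^\infty\|Kx\|^2dt=\frac1\pi\int_0^\infty\frac{\|T_\omega x_0\|^2}{\omega^2}\,d\omega .$$

Lemma 3, with $k_0=\nu$ and $\beta=2\nu^5$, bounds $\|T_\omega y\|^2$ by each of

$$2\nu^4\omega^2\|Dy\|^2,\qquad 2\omega^2\|Dy\|^2+100\nu^2\|y\|_Q^2,\qquad 2\nu^6\|y\|_Q^2 . \tag{14}$$

For each $\omega$, split $x_0=\sum_lc_l\phi_l$ into three parts, according to whether

$$\omega\le\sigma_l/\nu,\qquad \sigma_l/\nu<\omega\le\nu^3\sigma_l,\qquad\text{or}\qquad \omega>\nu^3\sigma_l.$$

Apply the three bounds in (14) to these parts, in that order. The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Using the orthogonality relations of the $\phi_l$, we get

$$U\le\frac3\pi\sum_lc_l^2\left[\int_0^{\sigma_l/\nu}2\nu^4\,d\omega+\int_{\sigma_l/\nu}^{\nu^3\sigma_l}\Big(2+\frac{100\nu^2\sigma_l^2}{\omega^2}\Big)d\omega+\int_{\nu^3\sigma_l}^\infty\frac{2\nu^6\sigma_l^2}{\omega^2}\,d\omega\right].$$

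The bracket is at most $106\nu^3\sigma_l$. By (4), $U\le102\nu^3J^*(x_0)$.

*State cost.* Let $\ell$ be an eigenvalue of $G$. The corresponding eigenvalue $h$ of $H$ satisfies $h\ge\nu^5(1-e^{-\ell/\nu^8})$.

If $\ell\le\nu^8$, then $\ell\le2\nu^3h$. Otherwise $4h^2\ge\nu^{10}\ge\rho\ge\ell$, where we used $r\le\rho^{1/5}$. Hence $Q\preceq2\nu^3K+4K^2$, and (5) gives

$$J_K(x_0)\le\nu^3J^*(x_0)+5U\le511\nu^3J^*(x_0).$$

The last assertion follows from $\lfloor\rho^{1/5}\rfloor\ge\rho^{1/5}/2$. ∎

***Proof of Theorem 4:*** Suppose that $\Gamma=\Gamma(K,G_\rho)<2^{-14}\rho^{3/10}$. Note that $\Gamma\ge1$ and $512\Gamma^2\le\rho$.

For $z\in\mathbb R^{2n}$, let $\bar z_a$ be its mean on $\mathcal V_a$, and let $\delta^2=\sum_a\sum_{j\in\mathcal V_a}(z_j-\bar z_a)^2$. With $f=Kz$,

$$E(z)=\|f\|^2+\rho\delta^2+\frac n2(\bar z_1+\bar z_2)^2+\frac{\lambda n}2(\bar z_1-\bar z_2)^2 . \tag{15}$$

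For an agent $j$, let $w_j$ be the sum of the entries of $K^{-1}e_j$ over its own group. Let $w_j'$ be the sum over the other group. Then

$$n\bar z_a=\sum_{j\in\mathcal V_a}w_jf_j+\sum_{j\notin\mathcal V_a}w'_jf_j . \tag{16}$$

We apply Lemma 2(ii) three times. Unspecified entries of $m$ are zero. We use repeatedly that $\operatorname{sat}$ is nondecreasing and 1-Lipschitz. Put $p_0=\sqrt\rho/(256\Gamma^2)$.

*Step 1: Fewer than $n/4$ agents of each group have $w_j\le p_0$.*

Let $q=\lceil64\Gamma^2n/\rho\rceil$. Since $n\ge\rho$, we have $q\le128\Gamma^2n/\rho\le n/4$. Suppose that $w_j\le p_0$ on a set $A\subset\mathcal V_a$ of size $q$. Take $y=\mathbf 1$, and $m_j=\sqrt\rho$ on $A$.

By (16), $\bar z_a\le qp_0\sqrt\rho/n\le1/2$. So for $j\in A$,

$$f_j+\sqrt\rho\,|z_j-\bar z_a|\ge\sqrt\rho\operatorname{sat}(1-\bar z_a)\ge\sqrt\rho/2 .$$

Thus (15) gives $E(z)\ge q\rho/8$, while (7) gives $E(z)\le\frac\Gamma2\sqrt{2nq\rho}$. Hence $q\le32\Gamma^2n/\rho$, which contradicts the choice of $q$.

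*Step 2: Fewer than $n/4$ agents of each group have both $w_j>p_0$ and $w'_j<w_j/2$.*

We first record an estimate. Let $A\subset\mathcal V_a$ have size $n/4$, and put

$$\tau=\frac1n\sum_{j\in A}\operatorname{sat}(1-z_j)\le\frac14 .$$

If $\bar z_a\le1/4$, each summand is at least $3/4-|z_j-\bar z_a|$. Cauchy–Schwarz then gives $\tau\ge3/16-\delta/(2\sqrt n)$. Therefore

$$\bar z_a\le\tfrac14\quad\Longrightarrow\quad \delta^2\ge\tfrac n{64}\ \text{ or }\ \tau\ge\tfrac18 . \tag{17}$$

Now suppose that every agent of $A$ has $w_j>p_0$ and $w'_j<w_j/2$. Take $y=\mathbf 1$, and $m_j=1/w_j$ on $A$. By (16), $\bar z_a=\tau$, and the mean on the other group is at most $\tau/2$.

In either case of (17), equation (15) gives $E(z)\ge\lambda n/512$. On the other hand, (7) gives

$$E(z)\le\frac{\Gamma n}{2p_0}=\frac{128\Gamma^3n}{\sqrt\rho}.$$

Hence $\rho^{9/10}=\lambda\sqrt\rho\le2^{16}\Gamma^3$, contrary to the assumption on $\Gamma$.

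*Step 3: The remaining agents give a contradiction.*

By Steps 1 and 2, we can choose $n/2$ agents in each group with $w_j>p_0$ and $w_j'\ge w_j/2$. Let $p_a$ be the $(n/4)$-th smallest value of $w_j$ among those chosen in $\mathcal V_a$. Label the groups so that $p:=p_1\ge p_2$.

Among the chosen agents, select

- a set $A\subset\mathcal V_1$ of size $n/4$ on which $w_j\ge p$;
- a possibly empty set $S\subset\mathcal V_2$ of size $\lfloor n/(32p\sqrt\rho)\rfloor$ on which $w_j\le p$.

The second choice is possible because $p\sqrt\rho>p_0\sqrt\rho\ge2$, so that $|S|\le n/64$.

Let $y$ be the indicator vector of $\mathcal V_1$. Take $m_j=1/w_j$ on $A$, and $m_j=-\sqrt\rho$ on $S$. We have $\|y\|_Q^2=n(1+\lambda)/2\le\lambda n$, and $y$ vanishes on $S$. So (7) gives

$$E(z)\le\frac{\Gamma n\sqrt\lambda}{4p}. \tag{18}$$

On $S$ we have $f_j=-\sqrt\rho\operatorname{sat}(z_j)\le0$ and $w'_j>0$. With $\tau$ defined from $A$ as in Step 2, equation (16) gives

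$$\bar z_1\le\tau\le\frac14,\qquad \bar z_2\ge\frac\tau2-\frac{p\sqrt\rho\,|S|}n\ge\frac\tau2-\frac1{32}.$$

We claim that

$$E(z)\ge2^{-11}\rho\,(|S|+1). \tag{19}$$

If $\delta^2\ge n/64$, this follows from (15) and $|S|+1\le n$. Otherwise (17) gives $\tau\ge1/8$, so $\bar z_2\ge1/32$. Then, for $j\in S$,

$$|f_j|+\sqrt\rho\,|z_j-\bar z_2|\ge\sqrt\rho\operatorname{sat}(\bar z_2)\ge\sqrt\rho/32 .$$

Each $j\in S$ therefore contributes at least $2^{-11}\rho$ to the first two terms of (15). The last two terms sum to at least $n\bar z_2^2\ge2^{-10}\rho$. This proves (19).

Since $|S|+1\ge n/(32p\sqrt\rho)$, inequality (19) gives $E(z)\ge2^{-16}n\sqrt\rho/p$. Comparison with (18) yields

$$\Gamma\ge2^{-14}\sqrt{\rho/\lambda}=2^{-14}\rho^{3/10},$$

a contradiction. The minimax statement follows by combining this bound with Theorem 3. ∎
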